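# Variable selection for longitudinal survey data with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dumitrescu, Qian and Rao obtained an oracle property for the penalized survey-weighted quadratic inference function when the number $d$ of covariates is fixed. Under the joint model-design framework, we prove existence, sparsity and asymptotic normality of their estimator for $d=o(\sqrt n)$, with a corrected covariance matrix, and show that this range is sharp. We then construct an estimator which has the oracle property when $d_1^2\log d=o(n)$, where $d_1$ is the number of nonzero coefficients. It is as efficient as an oracle that knows the true model, the best $k$ further covariates for forming estimating equations, and the optimal weights for the design, provided that $k\log(2d/k)=o(n)$. No estimator has this guarantee for larger $k$.

*AMS classification*: Primary 62D05; secondary 62F12, 62J07.

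*Keywords*: Complex sampling design; high dimension; longitudinal data; minimax lower bound; oracle property; quadratic inference functions.

## 1 Introduction

Linking a longitudinal survey to administrative records can supply more candidate covariates than sampled individuals. A selection procedure must then handle the dimension, the correlation between occasions and the sampling design together.

Fan and Li [7] showed that the SCAD penalty has an oracle property: it finds the null coefficients and estimates the others as if the model were known. For longitudinal surveys, Wang, Wang and Wang [17] applied it to generalized estimating equations (GEE). Dumitrescu, Qian and Rao [6] applied it to a survey-weighted version of the quadratic inference function (QIF) of [14]. Their Theorems 4–6 give existence, sparsity and asymptotic normality of a local minimizer for fixed $d$.

For independent clusters, the penalized QIF with diverging dimension was studied in [4] and [18]; the normal limit in [18] requires $o(n^{1/5})$ linear covariates. Gauss and Nagler [9] treat general estimating equations under a concavity condition. For $d>n$, there are the penalized GEE of [19] and the decorrelated QIF tests of [8]. Young and Shah [20] choose weights by minimizing an estimated variance. Zhou and Zhang [22] attain the efficiency of the true covariance when $d_1=o(n^{1/3})$, provided that this covariance can be learned uniformly consistently.

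It is also known that estimated weights on many equations cause bias [13], and that sample splitting is a remedy. Belloni et al. [1] obtain efficiency in this way for linear instrumental variable models, when the optimal instrument is approximately $k$-sparse and $k\log(d\vee n)=o(n)$.

We strengthen the oracle property of [6] in three ways.

1. The estimator of [6] is sparse and asymptotically normal for $d=o(\sqrt n)$. The design needs only a variance bound and a central limit theorem. The conclusion can fail when $d$ is of order $\sqrt n$. We also correct the limiting covariance given in [6].
2. For designs made of many independent blocks, a modified procedure has the oracle property when $d_1^2\log d=o(n)$ and the nonzero coefficients are of larger order than $\sqrt{\log d/n}$. If $k\log(2d/k)=o(n)$, it matches the best weighted QIF built from the true covariates and any $k$ others. The correlation need not be learnable and the optimal weights need not be sparse.
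3. The condition on $k$ is necessary for every estimator.

Section 2 gives the assumptions. Section 3 recalls the survey-weighted QIF and proves a linearization lemma. Section 4 contains the oracle properties, and Section 5 shows that the two thresholds are sharp.

## 2 The model: assumptions and notations

The population $U=\{1,\dots,N\}$, $N\ge n$, carries independent pairs $(X_i,y_i)$, not necessarily identically distributed. Here $y_i\in\mathbb R^m$, the $m\times d$ matrix $X_i$ has rows $x_{ij}^T$, and
$$E(y_{ij}\mid X_i)=\mu(x_{ij}^T\beta_0).$$
The integer $m$ and the function $\mu\in C^3(\mathbb R)$, with $\mu'>0$, are fixed. The distributions, $N$, $d\ge2$ and $\beta_0$ may depend on the nominal sample size $n$. We label the support of $\beta_0$ as $S=\{1,\dots,d_1\}$, $d_1\ge1$, and partition $\beta=(\beta_1,\beta_2)$, so that $\beta_0=(\beta_{10},0)$. The columns of $X_i$ in $S$ form $X_{iS}$.

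The survey weight $w_i\ge0$ is zero outside the sample and satisfies $E(w_i\mid X_i,y_i)=1$. Sampling may be informative, and all probabilities are joint model-design probabilities [15]. For $g_i=g_i(X_i,y_i)$, put
$$\mathbb E_ng=\frac1N\sum_{i\in U}w_ig_i,\qquad \bar{\mathbb E}g=\frac1N\sum_{i\in U}Eg_i .$$

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $a\ll b$ for $a=o(b)$. The letter $K$ denotes constants independent of $n$, and "w.h.p." means with probability tending to one. Let $Y_i=1+\|y_i\|$. The model conditions, with $u$ any unit vector, are:

$(M_1)$ The entries of $X_i$ and $X_i\beta_0$ are bounded by $K$, and $E(Y_i^4\mid X_i)\le K$.

$(M_2)$ $\bar{\mathbb E}\|Xu\|^2\ge1/K$ and $\bar{\mathbb E}\|Xu\|^4\le K$.

$(M_3)$ $\bar{\mathbb E}\exp(\|Xu\|^2/K)\le2$.

Conditions $(M_1)$ and $(M_2)$ are assumed throughout and allow non-stochastic covariates. Condition $(M_3)$, intended for random covariates, is first needed in Section 4.2. We use one of two design conditions.

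$(D_1)$ $\operatorname{Var}(\mathbb E_ng)\le Kn^{-1}\bar{\mathbb E}g^2$ for all $g$.

$(D_2)$ There is a non-random partition of $U$ into blocks $U_h$ such that the collections $\{(X_i,y_i,w_i):i\in U_h\}$ are independent and $\sum_{i\in U_h}w_i\le KN/n$.

For inverse probability weights, $(D_1)$ holds if the inclusion probabilities, given the population, satisfy $\pi_i\ge n/(KN)$ and $\sum_{j\ne i}|\pi_{ij}-\pi_i\pi_j|\le K\pi_i$. Indeed, the design variance is then at most $KN^{-2}\sum_i g_i^2/\pi_i$. The second requirement holds for all fixed-size designs with $\pi_{ij}\le\pi_i\pi_j$.

Condition $(D_2)$ covers Poisson sampling and multistage sampling with many strata, as in [12], when no block has a dominant weight. The dependence of selections within a block is unrestricted. With $\alpha_i=nw_i/N$, Hölder's inequality gives
$$\Big|\sum_{i\in U_h}\alpha_ig_i\Big|^r\le K^{r-1}\sum_{i\in U_h}\alpha_i|g_i|^r,\qquad r\ge1. \tag{1}$$
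In particular, $(D_2)$ implies $(D_1)$.

We use three standard facts, in which the summands are independent over $h$.

* **Bernstein's inequality** [2, Theorem 2.10]. If $\sum_hE|\zeta_h|^r\le r!\,nb^r$ for all integers $r\ge2$, then $|\sum_h(\zeta_h-E\zeta_h)|\le2b\sqrt{nx}+bx$ with probability at least $1-2\exp(-x)$.
* **Nemirovski's inequality** [3, Lemma 14.24]. We have $E\max_{j\le p}|\sum_h(\zeta_{hj}-E\zeta_{hj})|\le\sqrt{8\log(2p)}\,E(\max_j\sum_h\zeta_{hj}^2)^{1/2}$.
* **Nets** [16, Chapter 4]. The unit sphere of $\mathbb R^p$ has a $1/4$-net of at most $9^p$ points. The supremum of a seminorm or bilinear form over unit vectors is at most twice its maximum absolute value over such nets.

## 3 The survey-weighted quadratic inference function

Fix basis matrices $M_1=I_m,M_2,\dots,M_L$, and let $A(\theta)=\operatorname{diag}\{\mu'(\theta_j)\}$. Let $\psi(\theta,y)$ stack the vectors $A(\theta)^{1/2}M_lA(\theta)^{-1/2}[y-\mu(\theta)]$, $l\le L$. With $Z_i=I_L\otimes X_i$, the extended quasi-score is $q_i(\beta)=Z_i^T\psi(X_i\beta,y_i)$. The survey-weighted QIF is
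$$Q_n(\beta)=n\,q_n(\beta)^TC_n(\beta)^{-1}q_n(\beta),\qquad q_n=\mathbb E_nq,\quad C_n=\mathbb E_n[qq^T].$$
A dispersion parameter would cancel from $Q_n$. Write $\psi_i(t)=\psi(X_i\beta_0+t,y_i)$. For $\|t\|\le1$, this function and its first two derivatives are bounded by $KY_i$.

Define, at $\beta_0$,
$$D=\bar{\mathbb E}\frac{\partial q}{\partial\beta_1^T},\qquad C=\bar{\mathbb E}[qq^T],\qquad \Sigma=n\operatorname{Var}(q_n),\qquad G=\bar{\mathbb E}[X^TA(X\beta_0)X].$$
Under $(D_1)$, these matrices have bounded norms. Moreover, $\lambda_{\min}(G)\ge1/K$, and the first $d_1$ rows of $D$ form $-G_{SS}$. The non-degeneracy conditions are:

$(S_1)$ $\lambda_{\min}(C)\ge1/K$.

$(S_2)$ $\lambda_{\min}(\Sigma)\ge1/K$.

Each covariate contributes $L$ entries to $q_i$, and these can be informative even if its coefficient is zero. For $\mathcal A\supseteq S$, let $D_{\mathcal A}$ and $\Sigma_{\mathcal A}$ retain the equations contributed by $\mathcal A$. Under $(S_2)$, put
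$$V(\mathcal A)=(D_{\mathcal A}^T\Sigma_{\mathcal A}^{-1}D_{\mathcal A})^{-1}.$$
Its eigenvalues lie in $[1/K,K]$. We say that an $Ld\times d_1$ matrix $B$ is supported on $\mathcal A$ if all its other rows vanish. By the Gauss–Markov theorem,
$$V(\mathcal A)\preceq B^T\Sigma B\quad\text{if $B$ is supported on $\mathcal A$ and } B^TD=I. \tag{2}$$
Thus $V(\mathcal A)$ is the smallest asymptotic covariance obtainable by weighting these equations [11].

The next lemma linearizes all the estimators of Section 4. Let $R_i$ and $T_i$ be matrices determined by $X_i$, with $p$ columns and a bounded number of rows. Let $f_i$ be $C^1$ maps determined by $(X_i,y_i)$, with Jacobians $\dot f_i$. Put
$$\Psi_n(\eta)=\mathbb E_n[R^Tf(T\eta)],\qquad H=\bar{\mathbb E}[R^T\dot f(0)T].$$

**Lemma 1.** *Assume $(D_1)$, $p^2=o(n)$ and, for all unit vectors $v$ and all $\|t\|\le1$,*
$$\|T_i\|^2\le Kp,\qquad \bar{\mathbb E}(\|Rv\|^4+\|Tv\|^4)\le K,\qquad \|H^{-1}\|\le K,$$
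$$E[f_i(0)\mid X_i]=0,\qquad \|f_i(0)\|+\|\dot f_i(0)\|\le KY_i^2,\qquad \|\dot f_i(t)-\dot f_i(0)\|\le KY_i^2\|t\|.$$
*Let $\mathcal B=\{\|\eta\|\le r_n\}$, where $\sqrt{p/n}\ll r_n\ll p^{-1/2}$. Then:*

(a) *$E\|\mathbb E_n[Y^2T^TT]\|\le K$ and $\sup_{\mathcal B}\|\dot\Psi_n-H\|=o_P(1)$.*

(b) *W.h.p., $\Psi_n$ has a unique zero $\hat\eta$ in $\mathcal B$, and $\|\hat\eta\|=O_P(\sqrt{p/n})$.*

(c) *For non-random matrices $\Pi$, $\ \|\Pi[\hat\eta+H^{-1}\Psi_n(0)]\|=O_P(\|\Pi\|_F\,p/n)$.*

**Proof.** Applying $(D_1)$ entrywise gives
$$E\|\mathbb E_nW-\bar{\mathbb E}W\|_F^2\le Kn^{-1}\bar{\mathbb E}\|W\|_F^2 . \tag{3}$$
By Minkowski's inequality, $\bar{\mathbb E}\|R\|_F^4\le Kp^2$. Hence, for unit $v$, each of
$$W=Y^2R^TR,\qquad Y^2T^TT,\qquad Y^2\|Rv\|T^TT,\qquad R^T\dot f(0)T$$
has $\|\bar{\mathbb E}W\|\le K$ and $\bar{\mathbb E}\|W\|_F^2\le Kp^2$. The right side of (3) is $o(1)$ for these matrices. For the vectors $R^Tf(0)$ and $T^T\dot f(0)^TRv$, it is at most $Kp/n$.

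(a) The first claim and $\|\dot\Psi_n(0)-H\|=o_P(1)$ follow. On $\mathcal B$, the Cauchy–Schwarz inequality gives
$$\|\dot\Psi_n(\eta)-\dot\Psi_n(0)\|\le Kr_n\sqrt p\,\|\mathbb E_n[Y^2R^TR]\|^{1/2}\|\mathbb E_n[Y^2T^TT]\|^{1/2}=o_P(1).$$

(b) W.h.p., the map $\eta\mapsto\eta-H^{-1}\Psi_n(\eta)$ is $1/2$-Lipschitz on $\mathcal B$. It moves the origin by $O_P(\sqrt{p/n})=o_P(r_n)$, so the contraction principle applies.

(c) Put $a_v=\|[\dot\Psi_n(0)-H]^Tv\|$ and $b_v=\|\mathbb E_n[Y^2\|Rv\|T^TT]\|$. We have shown that $Ea_v^2\le K\|v\|^2p/n$ and $Eb_v^2\le K\|v\|^2$. Expanding $\Psi_n(\hat\eta)=0$ gives, for every $v$,
$$|v^T[\Psi_n(0)+H\hat\eta]|\le a_v\|\hat\eta\|+Kb_v\|\hat\eta\|^2 .$$
Square this, sum over the rows $v^T$ of $\Pi H^{-1}$, and use (b) and Markov's inequality. $\square$

As a first application, consider the convex working-independence loss
$$\ell_n(\beta)=\frac1N\sum_{i\in U}w_i\sum_{j=1}^m\int_0^{x_{ij}^T\beta}[\mu(t)-y_{ij}]\,dt .$$
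If $d_1^2=o(n)$, take $R_i=T_i=X_{iS}$ and $f_i(t)=y_i-\mu(X_i\beta_0+t)$. Then w.h.p. $\ell_n$ has a unique minimizer $\beta^o$ among vectors supported on $S$, and
$$\|\beta^o-\beta_0\|=O_P(\sqrt{d_1/n}). \tag{4}$$

## 4 Penalized estimation

The criterion of [6] is
$$Q_n^P(\beta)=Q_n(\beta)+n\sum_{j=1}^dp_\lambda(|\beta_j|),\qquad\lambda=\lambda_n.$$
We impose the following conditions, of which the first holds for SCAD.

$(P_1)$ $p_\lambda(0)=0$, $\ \liminf_{t\downarrow0}p_\lambda(t)/t\ge\lambda/K$, and $p_\lambda$ is constant on $[a\lambda,\infty)$ for a fixed $a$.

$(P_2)$ $\sqrt{d/n}\ll\lambda$ and $\min_{j\in S}|\beta_{0j}|\ge(a+1)\lambda$.

### 4.1 Asymptotic properties for $d=o(\sqrt n)$

**Theorem 1** (Existence, weak consistency and sparsity). *Assume $(D_1)$, $(S_1)$, $(P_1)$, $(P_2)$ and $d=o(\sqrt n)$. Then, w.h.p., $Q_n^P$ has a strict local minimizer $\tilde\beta_n=(\tilde\beta_{1n},0)$ with support $S$, and $\|\tilde\beta_n-\beta_0\|=O_P(\sqrt{d_1/n})$.*

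**Proof.** We use the saddle-point representation of [13]:
$$\frac{Q_n(\beta)}{2n}=\max_\gamma\mathbb E_n\Lambda\big(X(\beta-\beta_0),Z\gamma\big),\qquad \Lambda_i(t,g)=g^T\psi_i(t)-\tfrac12[g^T\psi_i(t)]^2 . \tag{5}$$
It holds wherever $C_n(\beta)$ is invertible. In Lemma 1, take $\eta=(\beta_1-\beta_{10},\gamma)$, $R_i=T_i=\operatorname{diag}(X_{iS},Z_i)$, $f_i=\nabla\Lambda_i$ and $r_n=n^{-1/4}$. The blocks of $\dot f$ are
$$\Lambda_{tt}=(1-g^T\psi)\nabla_t^2(g^T\psi)-\dot\psi^Tgg^T\dot\psi,\qquad \Lambda_{gt}=(1-g^T\psi)\dot\psi-\psi g^T\dot\psi,\qquad \Lambda_{gg}=-\psi\psi^T,$$
so the conditions on $f_i$ hold. Also,
$$\Psi_n(0)=\begin{pmatrix}0\\q_n(\beta_0)\end{pmatrix},\qquad H=\begin{pmatrix}0&D^T\\D&-C\end{pmatrix}.$$
The eigenvalues of $J=D^TC^{-1}D$ lie in $[1/K,K]$. Block inversion shows that $\|H^{-1}\|\le K$ and that the upper right block of $H^{-1}$ is $B_Q^T$, where $B_Q=C^{-1}DJ^{-1}$.

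Let $(\tilde\beta_{1n}-\beta_{10},\hat\gamma)$ be the zero given by Lemma 1. For non-random $\Pi$,
$$\|\Pi[\tilde\beta_{1n}-\beta_{10}+B_Q^Tq_n(\beta_0)]\|=O_P(\|\Pi\|_F\,d/n). \tag{6}$$
Since $E\|B_Q^Tq_n(\beta_0)\|^2\le Kd_1/n$, the choice $\Pi=I$ gives the stated rate. By $(P_2)$, w.h.p. all entries of $\tilde\beta_{1n}$ exceed $a\lambda$ in absolute value, so their penalties are locally constant.

By Lemma 1(a), $C_n(\tilde\beta_n)$ is invertible w.h.p., and (5) holds near $\tilde\beta_n$. The gradient of $Q_n/(2n)$ in $\beta_1$ vanishes at $\tilde\beta_n$. Its Hessian there is the Schur complement of the lower block of $\dot\Psi_n(\hat\eta)$, which is $J+o_P(1)$. Thus $\tilde\beta_{1n}$ is a strict local minimizer of $Q_n^P(\cdot,0)$.

Finally, $\max_i\|T_i\hat\eta\|\le1$ w.h.p., and $\|\Lambda_t\|\le KY^2\|g\|$ on the unit ball. Differentiating (5) gives
$$\max_{j\le d}\frac1n\Big|\frac{\partial Q_n(\tilde\beta_n)}{\partial\beta_j}\Big|\le K\,\mathbb E_n[Y^2\|Z\hat\gamma\|]=O_P(\|\hat\gamma\|)=o_P(\lambda),$$
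by the Cauchy–Schwarz inequality and Lemma 1. By continuity and $(P_1)$, w.h.p. $Q_n^P(\beta_1,\beta_2)>Q_n^P(\beta_1,0)$ for all $\beta$ near $\tilde\beta_n$ with $\beta_2\ne0$. $\square$

As in [6], the limiting distribution uses a central limit theorem for the quasi-score.

$(Q)$ For non-random unit vectors $v=v_n$, $\ \sqrt n\,v^Tq_n(\beta_0)/(v^T\Sigma v)^{1/2}\xrightarrow{\mathcal L}\mathcal N(0,1)$.

**Theorem 2** (Limiting distribution). *Assume the conditions of Theorem 1, $(S_2)$ and $(Q)$. Let $V_Q=B_Q^T\Sigma B_Q$. For non-random unit vectors $u=u_n$,*
$$\frac{\sqrt n\,u^T(\tilde\beta_{1n}-\beta_{10})}{(u^TV_Qu)^{1/2}}\xrightarrow{\mathcal L}\mathcal N(0,1).$$
*Moreover, $(D_2)$ and $(S_2)$ imply $(Q)$.*

**Proof.** Take $\Pi=u^T$ in (6). The remainder is $o_P(n^{-1/2})$, and $u^TV_Qu\ge1/K$ by (2). Under $(D_2)$, the block totals $\xi_h=\sum_{i\in U_h}\alpha_iq_i(\beta_0)$ are independent and centred, and their sum is $nq_n(\beta_0)$. For unit $v$, using (1),
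$$\sum_hE\xi_h\xi_h^T=n\Sigma,\qquad \sum_hE(v^T\xi_h)^4\le Kn. \tag{7}$$
Lyapunov's theorem gives $(Q)$. $\square$

**Remark 1.** The matrix $V_Q$ involves all $Ld$ equations. Theorem 6 of [6] keeps only those contributed by $S$ in the middle factor of its covariance. Example 1 below shows that this is incorrect, and that $\tilde\beta_{1n}$ can be less efficient than the QIF estimator of the true submodel.

### 4.2 Asymptotic properties in high dimension

When $Ld$ exceeds the sample size, $C_n$ is singular. Even for small $d$, the weight $C^{-1}$ need not be optimal for the design. We therefore select the variables with $\ell_n$, and choose the equations and their weights on a small pilot subsample.

Prescribe a positive semidefinite $d\times d$ matrix, and let $\Gamma$ be its submatrix for the selected covariates. The identity corresponds to total variance, and a rank-one matrix to a single contrast. For $1\le k\le d$, the benchmark is
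$$v_k=\min\{\operatorname{tr}[\Gamma V(\mathcal A)]:\ \mathcal A\supseteq S,\ |\mathcal A\setminus S|\le k\}.$$

**Definition 1.** Given $\lambda,\tau>0$ and $0<\varepsilon<1$, the *pilot-weighted QIF estimator* $\hat\beta_n$ is computed as follows. It is set to zero if a step is undefined.

1. *Variables.* Put $F_0=\emptyset$. For $r=1,\dots,\lceil\log_2n\rceil$, let $\beta^{(r)}$ minimize $\ell_n(\beta)+\lambda\sum_{j\notin F_{r-1}}|\beta_j|$, and put $F_r=\{j:|\beta_j^{(r)}|>\tau\}$. Call the last set $\hat S$. In the remaining steps, $\beta_1$ is indexed by $\hat S$ and the other coefficients are zero.

2. *Pilot.* Draw independent Bernoulli$(\varepsilon)$ variables $\delta_h$, independently of the data. Let $\beta^*=(\beta_1^*,0)$ minimize $\ell_n$ computed with the weights $w_i\delta_h/\varepsilon$, $i\in U_h$. With $\xi_h^\circ(\beta)=\sum_{i\in U_h}\alpha_i1\{Y_i\le1/\varepsilon\}q_i(\beta)$, put
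$$\hat\Sigma=\frac1{n\varepsilon}\sum_h\delta_h\xi_h^\circ(\beta^*)\xi_h^\circ(\beta^*)^T,\qquad \hat D=\frac1{n\varepsilon}\sum_h\delta_h\frac{\partial\xi_h^\circ(\beta^*)}{\partial\beta_1^T},$$
and $\hat V(\mathcal A)=(\hat D_{\mathcal A}^T\hat\Sigma_{\mathcal A}^{-1}\hat D_{\mathcal A})^{-1}$.

3. *Equations.* Starting from $\hat S$, repeatedly add the covariate that gives the smallest $\Phi(\mathcal A)=\operatorname{tr}[\Gamma\hat V(\mathcal A)]$. Stop after $k'=\min\{d,\lceil k/\varepsilon\rceil\}$ additions, or when none remains. Call the result $\hat{\mathcal A}$, and put $\hat V=\hat V(\hat{\mathcal A})$.

4. *Estimation.* Let $B$ be $\hat\Sigma_{\hat{\mathcal A}}^{-1}\hat D_{\hat{\mathcal A}}\hat V$, completed with zero rows. Let $U'$ be the union of the blocks with $\delta_h=0$, and put $q_n'=N^{-1}\sum_{i\in U'}w_iq_i$. Then $\hat\beta_{1n}$ is the limit of the iteration $\beta_1\mapsto\beta_1-B^Tq_n'(\beta_1,0)$, started at $\beta_1^*$.

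No search over all subsets is required. Step 1 is the multi-stage convex relaxation of Zhang [21], whose contraction argument we adapt. The analysis of Step 3 follows that of forward regression by Das and Kempe [5]. The tuning conditions are:

$(P_3)$ $\sqrt{\log d/n}\ll\lambda\ll\tau\le\frac13\min_{j\in S}|\beta_{0j}|$ and $d_1\lambda\to0$.

$(P_4)$ $\varepsilon\to0$ and $d_1^2+k\log(2d/k)=o(n\varepsilon^7)$.

Such sequences exist exactly when
$$d_1^2\log d=o(n),\qquad \min_{j\in S}|\beta_{0j}|\gg\sqrt{\log d/n},\qquad k\log(2d/k)=o(n).$$
Throughout this subsection we assume $(M_3)$, $(D_2)$, $(S_2)$, $(P_3)$ and $(P_4)$. We first treat Steps 1 and 2.

**Lemma 2.** *$P(\hat S=S)\to1$.*

**Proof.** We begin by showing that $\eta=\beta^o-\beta_0$ satisfies
$$\|\eta\|_\infty+\|\nabla\ell_n(\beta^o)\|_\infty=o_P(\lambda). \tag{8}$$
Let $g_n=-\nabla\ell_n(\beta_0)$ and $G_n=\nabla^2\ell_n(\beta_0)$. By (1) and Nemirovski's inequality, the entries of $G_n-G$ are uniformly $o_P(\lambda)$. By (1), $(M_3)$, Bernstein's inequality and nets,
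$$\|(G_n-G)_{SS}\|=O_P(\sqrt{d_1/n}),\qquad \sup_{\|u\|=1}\mathbb E_n\|X_Su\|^3=O_P(1).$$
For the second bound, the cube root of $\mathbb E_n\|X_Su\|^3$ is a seminorm, and $\|X_Su\|^3\le K\sqrt{d_1}\|X_Su\|^2$. Thus $b=K\sqrt{d_1}$ is admissible, and the largest deviation on the net is $O_P(d_1/\sqrt n)$.

Write $\nabla\ell_n(\beta^o)=-g_n+G\eta+\rho$. By (4), $\|\eta\|_1=o_P(1)$, so w.h.p., for all $u$,
$$|u^T\rho|\le|u^T(G_n-G)\eta|+K\,\mathbb E_n[\|Xu\|\,\|X\eta\|^2].$$
Hence $\|\rho\|_\infty=o_P(\lambda)$ and $\|\rho_S\|=O_P(d_1/n)=o_P(\lambda)$.

Now $\eta_S=G_{SS}^{-1}(g_{n,S}-\rho_S)$. Therefore the $j$th entry of either vector in (8) has the form $u_j^Tg_n+o_P(\lambda)$, uniformly in $j$, where $u_j$ is non-random, bounded and supported on $S\cup\{j\}$. By Lemma 1(a),
$$E\max_j\mathbb E_n[Y^2\|Xu_j\|^2]\le K+KE\|\mathbb E_n[Y^2X_S^TX_S]\|\le K.$$
Nemirovski's inequality and (1) now give (8).

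Work on the event that the left side of (8) and all entries of $G_n-G$ are at most $\lambda/2$ in absolute value, and that $\|\eta\|_1\le1$. Suppose that $F=F_{r-1}$ satisfies $|F\triangle S|\le d_1$, as $F_0$ does. Consider the convex set of vectors $\Delta$ for which the $r$th criterion is no larger at $\beta^o+\Delta$ than at $\beta^o$. On this set,
$$0\le\mathcal R(\Delta):=\ell_n(\beta^o+\Delta)-\ell_n(\beta^o)-\nabla\ell_n(\beta^o)^T\Delta\le\lambda\|\Delta_{F\triangle S}\|_1-\tfrac\lambda2\|\Delta_{(F\cup S)^c}\|_1 .$$
Thus $\|\Delta\|_1\le3\sqrt{2d_1}\|\Delta\|$. If also $\|\Delta\|\le d_1^{-1/2}$, the linear predictors are bounded along the segment, and
$$\mathcal R(\Delta)\ge K^{-1}\Delta^TG_n\Delta\ge K^{-1}[\lambda_{\min}(G)-9d_1\lambda]\,\|\Delta\|^2 .$$
It follows that $\|\Delta\|\le K\lambda|F\triangle S|^{1/2}=o(d_1^{-1/2})$. By convexity, this bound holds on the whole set. In particular, $\beta^{(r)}$ exists and $\Delta=\beta^{(r)}-\beta^o$ obeys the bound.

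Each $j\in F_r\triangle S$ has $|\Delta_j|\ge\tau$. Hence, for large $n$,
$$|F_r\triangle S|\le K(\lambda/\tau)^2|F_{r-1}\triangle S|\le\tfrac12|F_{r-1}\triangle S| .$$
Since $d_1<n$, the last set equals $S$. $\square$

By Lemma 2, we may analyse Steps 2–4 with the non-random set $S$ in place of $\hat S$. Let $\mathbb A=\{\mathcal A\supseteq S:|\mathcal A\setminus S|\le2k'\}$.

**Lemma 3.** *Uniformly over $\mathcal A\in\mathbb A$,*
$$\|\hat\Sigma_{\mathcal A}-\Sigma_{\mathcal A}\|+\|\hat D_{\mathcal A}-D_{\mathcal A}\|+\|\hat V(\mathcal A)-V(\mathcal A)\|=o_P(1).$$

**Proof.** Let $\hat\Sigma^0$ and $\hat D^0$ be the pilot matrices evaluated at $\beta_0$, and put
$$\Xi=\frac1{n\varepsilon}\sum_h\delta_h\sum_{i\in U_h}\alpha_i1\{Y_i\le1/\varepsilon\}Y_i^2Z_i^TZ_i .$$
By (1), a bilinear form in any of these three matrices, at unit vectors, equals $n^{-1}\sum_h\zeta_h$ with independent summands satisfying
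$$|\zeta_h|\le K\varepsilon^{-3}\sum_{i\in U_h}\alpha_i(\|Z_iv\|^2+\|Z_iv'\|^2)$$
for some unit $v,v'$. By (1) and $(M_3)$, Bernstein's inequality applies with $b=K\varepsilon^{-3}$.

The nets for all $\mathcal A\in\mathbb A$ contain at most $\exp(K\chi)$ pairs, where $\chi=d_1+k'\log(2d/k')$. Since $k\le k'\le2k/\varepsilon$, condition $(P_4)$ gives $\chi=o(n\varepsilon^6)$. The three submatrices therefore differ from their means by $O_P(\varepsilon^{-3}\sqrt{\chi/n})=o_P(1)$, uniformly over $\mathbb A$.

For the means, $\|E\Xi\|\le K$. For unit $v$,
$$\frac1n\sum_hE\big(v^T[\xi_h-\xi_h^\circ(\beta_0)]\big)^2\le K\bar{\mathbb E}[Y^21\{Y>1/\varepsilon\}\|Zv\|^2]\le K\varepsilon^2 .$$
With (7), this gives $\|E\hat\Sigma^0-\Sigma\|\le K\varepsilon$. Likewise, $E(Y1\{Y>1/\varepsilon\}\mid X)\le K\varepsilon^3$ gives $\|E\hat D^0-D\|\le K\varepsilon^3$.

The pilot weights satisfy $(D_2)$ with $n\varepsilon$ in place of $n$. By (4),
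$$\|\beta^*-\beta_0\|=O_P\big(\sqrt{d_1/(n\varepsilon)}\big), \tag{9}$$
so $\omega=\max_i\|X_i(\beta^*-\beta_0)\|=o_P(1)$. By (1) and the bounds on $\psi_i$, replacing $\beta_0$ with $\beta^*$ changes $\hat\Sigma^0_{\mathcal A}$ and $\hat D^0_{\mathcal A}$ by at most $K\omega\|\Xi_{\mathcal A}\|=o_P(1)$. The claim for $\hat V(\mathcal A)$ follows, since $\Sigma_{\mathcal A}$ and $V(\mathcal A)$ have eigenvalues in $[1/K,K]$. $\square$

**Theorem 3** (Efficient oracle property). *Assume $(M_1)$–$(M_3)$, $(D_2)$, $(S_2)$, $(P_3)$ and $(P_4)$. Then:*

(a) *$P(\hat S=S)\to1$ and $\|\hat\beta_n-\beta_0\|=O_P(\sqrt{d_1/n})$.*

(b) *$\|\hat V-V(\hat{\mathcal A})\|=o_P(1)$ and, for non-random unit vectors $u=u_n$,*
$$\frac{\sqrt n\,u^T(\hat\beta_{1n}-\beta_{10})}{(u^T\hat Vu)^{1/2}}\xrightarrow{\mathcal L}\mathcal N(0,1).$$

(c) *$\operatorname{tr}[\Gamma V(\hat{\mathcal A})]\le[1+o_P(1)]\,v_k$.*

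**Proof.** (a), (b) Define $D'$ and $\Sigma'$ as $D$ and $\Sigma$, with the sums restricted to $U'$ and with $U'$ held fixed. By (1), (7) and the Cauchy–Schwarz inequality,
$$\|D-D'\|+\|\Sigma-\Sigma'\|\le K(1-|U'|/N)^{1/2}=O_P(\sqrt\varepsilon).$$
We have $B^T\hat D=I$ and $B^T\hat\Sigma B=\hat V$. By Lemma 3, there is a non-random $c_n\to0$ such that, w.h.p.,
$$\|B\|+\|\hat V^{-1}\|\le K,\qquad \|B^TD'-I\|+\|B^T\Sigma'B-\hat V\|\le c_n . \tag{10}$$

Condition on all $\delta_h$ and on the pilot data. This fixes $U'$, $B$ and $\hat V$, while the remaining blocks keep their laws and their independence. Along any sequence of values satisfying (10), Lemma 1 applies with
$$R_i=1\{i\in U'\}Z_iB,\qquad T_i=X_{iS},\qquad f_i=\psi_i,\qquad H=B^TD',\qquad r_n=(n\varepsilon)^{-1/4}.$$
Since $\|H-I\|\to0$, the iteration in Step 4 is w.h.p. a contraction of the ball of radius $r_n$ about $\beta_{10}$ into itself. Its fixed point satisfies
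$$\|\Pi[\hat\beta_{1n}-\beta_{10}+H^{-1}B^Tq_n'(\beta_0)]\|=O_P(\|\Pi\|_F\,d_1/n).$$
The choice $\Pi=I$ gives the rate. For $\Pi=u^T$, the linear term multiplied by $\sqrt n$ has variance $u^T\hat Vu+o(1)$. It is asymptotically normal by (7) and Lyapunov's theorem.

The sequence was arbitrary, so these conclusions hold uniformly under (10), and hence unconditionally. By (9), the starting value $\beta_1^*$ lies in the ball w.h.p. Lemmas 2 and 3 give the remaining claims.

(c) Let $\mathcal A^*$ attain $v_k$. Work on the event that $\hat\Sigma_{\mathcal A}$ and $\hat D_{\mathcal A}^T\hat D_{\mathcal A}$ have eigenvalues in $[1/K,K]$ for all $\mathcal A\in\mathbb A$. Put $\langle W,W'\rangle=\operatorname{tr}(W^T\hat\Sigma W')$.

Then $\Phi(\mathcal A)$ is the minimum of $\langle W,W\rangle$ over $W$ supported on $\mathcal A$ with $\hat D^TW=\Gamma^{1/2}$. The minimizer $W_{\mathcal A}$ is orthogonal to every matrix supported on $\mathcal A$ and annihilated by $\hat D^T$. For the current set $\mathcal A$ in Step 3, the matrix $\Delta=W_{\mathcal A}-W_{\mathcal A\cup\mathcal A^*}$ therefore satisfies
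$$\langle W_{\mathcal A},\Delta\rangle=\langle\Delta,\Delta\rangle=\Phi(\mathcal A)-\Phi(\mathcal A\cup\mathcal A^*)\ge\Phi(\mathcal A)-\Phi(\mathcal A^*).$$

For $j\in\mathcal A^*\setminus\mathcal A$, let $\Delta_{[j]}$ keep only the rows of $\Delta$ contributed by covariate $j$. Completing $\hat D_S$ with zero rows, put
$$\Delta_j=\Delta_{[j]}-\hat D_S(\hat D_S^T\hat D_S)^{-1}\hat D^T\Delta_{[j]}.$$
Then $\hat D^T\Delta_j=0$, the matrix $\Delta-\sum_j\Delta_j$ is supported on $\mathcal A$, and
$$\sum_j\langle\Delta_j,\Delta_j\rangle\le K\|\Delta\|_F^2\le K\langle\Delta,\Delta\rangle .$$

Let $g$ be the decrease in $\Phi$ at the next addition. Every $W_{\mathcal A}-t\Delta_j$ is admissible for $\mathcal A\cup\{j\}$, so $\langle W_{\mathcal A},\Delta_j\rangle^2\le g\langle\Delta_j,\Delta_j\rangle$. Consequently,
$$\langle\Delta,\Delta\rangle=\sum_j\langle W_{\mathcal A},\Delta_j\rangle\le(Kkg\langle\Delta,\Delta\rangle)^{1/2},$$
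and $g\ge[\Phi(\mathcal A)-\Phi(\mathcal A^*)]/(Kk)$.

Either all covariates are eventually included, or at least $k/\varepsilon$ additions are made. In both cases,
$$\Phi(\hat{\mathcal A})\le\Phi(\mathcal A^*)+\exp\{-1/(K\varepsilon)\}\,\Phi(S).$$
Since $\Phi(S)\le K\operatorname{tr}\Gamma$ and $v_k\ge\operatorname{tr}\Gamma/K$, Lemma 3 completes the proof. $\square$

**Remark 2.** By (2), $V(\hat{\mathcal A})\preceq V(S)$. Thus $\hat\beta_{1n}$ is, in every direction, at least as efficient as any weighting of the equations of the true submodel. If $d=o(n)$, we may take $k=d$. Then $\hat{\mathcal A}=\{1,\dots,d\}$, and the estimator is optimal among all weightings of the $Ld$ equations. In particular, $V(\hat{\mathcal A})\preceq V_Q$. Efficiency here refers to this class of equations, and we do not claim that the restriction on $d_1$ is optimal.

## 5 Examples and lower bounds

In this section, $m=2$, $L=1$, $d_1=1$ and $\mu(t)=t$. We take
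$$x_{i1}=x_{i2}=(1,z_i^T)^T,\qquad y_{i1}=\beta_{10}+e_i+e_i',\qquad y_{i2}=\beta_{10}+e_i-e_i',$$
with $z_i\in\{-1,1\}^{d-1}$. After dropping an irrelevant factor of 2, $q_i(\beta_1,0)=x_{i1}(e_i-\beta_1+\beta_{10})$.

**Example 1.** Let $d=2$, and let the non-stochastic $z_i$ take each value on half of the population. Let $e_i,e_i'$ be independent centred normal variables with variances $1+z_i/2$ and $2-z_i/2$, so that each response has variance 3. Draw simple random samples of sizes $3n/4$ and $n/4$ from the strata $z=1$ and $z=-1$. Then
$$D=-\begin{pmatrix}1\\0\end{pmatrix},\qquad C=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad\Sigma=I_2 .$$
Hence $B_Q=(-1,1/2)^T$ and $V_Q=5/4$. Both $V(S)$ and the formula in [6, Theorem 6 and Remark 2] equal 1.

From now on, the units are identically distributed, with $z_i$ uniform. One unit is drawn at random from each of $n$ equal strata. Then $(D_2)$, $(M_2)$ and $(M_3)$ hold, and $\mathbb E_n$ is the mean of $n$ independent observations.

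The next result shows that the range in Theorem 2 is sharp. Its bias term is the counterpart, for growing $d$, of the skewness term in [13].

**Theorem 4** (Bias of the penalized QIF estimator). *Let $(e_i,e_i')$ have a fixed, bounded, centred law, independent of $z_i$, with $Ee_i^2=1$ and $Ee_i^3=\kappa\neq0$. Let $\beta_{10}=2$, and assume $(P_1)$, $\lambda\to0$ and $1\ll d\ll n$. Every consistent sequence of local minimizers $(\tilde\beta_{1n},0)$ of $Q_n^P$ satisfies*
$$\tilde\beta_{1n}-\beta_{10}=\mathbb E_ne-\kappa\,\frac dn+o_P\Big(\frac dn\Big).$$
*Here $V_Q=1$, so the limit in Theorem 2 holds if and only if $d=o(\sqrt n)$.*

**Proof.** As functions of $t=\beta_1-\beta_{10}$, define
$$s_1=\mathbb E_n(e-t),\qquad s_2=\mathbb E_n(e-t)^2,\qquad b=\mathbb E_n[z(e-t)^2],$$
$$r=\mathbb E_n[z(e-t)]-bs_1/s_2,\qquad W=\mathbb E_n[zz^T(e-t)^2]-bb^T/s_2 .$$
Block inversion gives $Q_n/n=s_1^2/s_2+r^TW^{-1}r$.

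For $j=0,1,2$, we have $\|\mathbb E_n[ze^j]\|=O_P(\sqrt{d/n})$. Bernstein's inequality and nets give $\|\mathbb E_n[zz^Te^j]-(Ee^j)I\|=o_P(1)$. At $t=\tilde\beta_{1n}-\beta_{10}=o_P(1)$, it follows that $\|W-I\|+\|\dot W\|=o_P(1)$ and, in Euclidean norm,
$$r=\mathbb E_n[ze]+o_P(\sqrt{d/n}),\qquad \dot r=\mathbb E_n[z(e^2-1)]+o_P(\sqrt{d/n}).$$
The penalty is locally constant in $\beta_1$, while $\dot s_1=-1$ and $\dot s_2=-2s_1$. The first-order condition is therefore
$$s_1[1+o_P(1)]=\mathbb E_n[ze]^T\,\mathbb E_n[z(e^2-1)]+o_P(d/n).$$
Given the $e_i$, the inner product is a sum of $d-1$ independent terms with mean $n^{-1}\mathbb E_n(e^3-e)$ and variance $O(n^{-2})$. It equals $\kappa d/n+o_P(d/n)$. Since $t=\mathbb E_ne-s_1$, the result follows. $\square$

For $d_1=1$ and $\Gamma=1$, Theorem 3 implies that, for every fixed $M$ and along every sequence of models satisfying its conditions,
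$$\limsup_{n\to\infty}\Big(E\min\{n(\hat\beta_{1n}-\beta_{10})^2,M\}-v_k\Big)\le0 .$$
For larger $k$ this is impossible, even when $S$ is known.

**Theorem 5** (Necessity of the condition on $k$). *Let $1\le k\le d-1$ and $k\log(2d/k)\ge c_0n$, where $c_0>0$. There are constants $c_1,M>0$ and classes $\mathcal P_n$ of models with $S=\{1\}$ and $\beta_{10}\in[1,3]$, satisfying $(M_1)$–$(M_3)$, $(D_2)$, $(S_1)$ and $(S_2)$ with common constants, such that, for all large $n$ and every possibly randomized estimator $\check\beta$,*
$$\sup_{\mathcal P_n}\Big(E\min\{n(\check\beta-\beta_{10})^2,M\}-v_k\Big)\ge c_1 .$$

**Proof.** *The models.* Form $k$ disjoint groups of $b=\lfloor(d-1)/k\rfloor$ coordinates of $z$. Let $\Theta$ consist of the vectors having one entry $\pm k^{-1/2}$ in each group and zeros elsewhere. Since $d\le2kb$, the number $\varrho=1+\log b$ satisfies $k\varrho\ge c_0n/2$.

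Fix a small $c\in(0,1/2]$. Below, $K$ may depend on $c_0$ but not on $c$. For $\theta\in\Theta$, put
$$\varphi_i=\sin(\theta^Tz_i),\qquad\sigma_i^2=(1+c\varphi_i)^{-1}.$$
Given $z_i$, let $e_i,e_i'$ be independent centred normal variables with variances $\sigma_i^2$ and $3-\sigma_i^2$. Thus $\theta$ affects only the correlation between the two occasions. Since $2/3\le\sigma_i^2\le2$, all the stated conditions hold. The number $\nu=E\varphi_1^2$ does not depend on $\theta$.

*The oracle variance.* For $u=\theta^Tz_1$, we have $E(u\sin u)\ge Eu^2-Eu^4/6\ge1/2$. Applying (2) with $B=-(1,c\theta^T/2)^T$ gives
$$v_k\le E\frac{(1+cu/2)^2}{1+c\sin u}\le1+c^2\nu-\frac{c^2}4+Kc^3 . \tag{11}$$

*The correlation is hard to predict.* Give $\theta$ the uniform prior. Let $\bar\varphi_i$ be the conditional mean of $\varphi_i$ given all $(z_l,e_l,e_l')$, $l\le n$. Define $\varphi_1^-$ in the same way, omitting $(e_1,e_1')$.

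Given $z_i$ and $\theta$, the Kullback–Leibler divergence of the law of $(e_i,e_i')$ from its law at $c=0$ is at most $Kc^2$. So the conditional mutual information between $\theta$ and $(e_1,e_1')$, given the other data, is at most $Kc^2$. Pinsker's inequality gives
$$E(\bar\varphi_1-\varphi_1^-)^2\le Kc^2. \tag{12}$$

Draw $\theta'$ from the posterior given units $2,\dots,n$, conditionally independently of $\theta$ and unit 1. Then $E(\varphi_1^-)^2=E[\sin(\theta^Tz_1)\sin(\theta'^Tz_1)]$. For fixed $\theta,\theta'$, let $n_+$ and $n_-$ count their common nonzero coordinates with equal and opposite signs. Let $n_0$ count the coordinates at which exactly one is nonzero. The expectation over $z_1$ equals
$$\tfrac12\cos^{n_0}(k^{-1/2})\big[\cos^{n_-}(2k^{-1/2})-\cos^{n_+}(2k^{-1/2})\big].$$
Since $1-\cos(2k^{-1/2})\le2/k$, this is at most $|n_+-n_-|/k=|\theta^T\theta'|$.

The mutual information between $\theta$ and $\theta'$ is at most $Knc^2$, by data processing. Under the product of their marginals,
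$$E\exp(c\varrho k|\theta^T\theta'|)\le2\Big[1+\frac{\cosh(c\varrho)-1}b\Big]^k\le2\exp(c^2\varrho k),$$
because $[\cosh(c\varrho)-1]/b\le\frac12c^2\varrho^2\exp(1-\varrho/2)\le c^2\varrho$. The entropy inequality $E_Pf\le\mathrm{KL}(P\|P')+\log E_{P'}\exp(f)$ now gives, under the joint law and for large $n$,
$$E|\theta^T\theta'|\le c+\frac{Knc^2+\log2}{c\varrho k}\le Kc .$$
With (12), we obtain $E\bar\varphi_1^2\le Kc$. Since $|\bar\varphi_1|\le1$, the Cauchy–Schwarz inequality gives $E(e_1^2\bar\varphi_1^2)\le K\sqrt c$.

*The information about $\beta_{10}$.* After averaging over $\theta$, the sample follows a smooth location family with score $\sum_ie_i(1+c\bar\varphi_i)$. The posterior depends on the $e_i$ only through their absolute values. Their signs are independent and uniform, and independent of these absolute values and of all $z_l,e_l'$. Hence cross terms vanish, and the Fisher information $\mathcal I$ satisfies
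$$\frac{\mathcal I}n=E[e_1^2(1+c\bar\varphi_1)^2]=E\frac{1+2c\varphi_1}{1+c\varphi_1}+c^2E(e_1^2\bar\varphi_1^2)\le1-c^2\nu+Kc^{5/2}.$$

Give $\beta_{10}$ the cosine-squared prior on the interval with centre 2 and half-width $c^{-2}n^{-1/2}$. This prior has information $\pi^2c^4n$. The van Trees inequality [10] bounds the Bayes mean squared error of any estimator from below by $(\mathcal I+\pi^2c^4n)^{-1}$. Apply it to the projection of $\check\beta$ onto the interval. With $M=4c^{-4}$, this gives
$$\sup_{\mathcal P_n}E\min\{n(\check\beta-\beta_{10})^2,M\}\ge\frac1{\mathcal I/n+\pi^2c^4}\ge1+c^2\nu-Kc^{5/2}.$$
For sufficiently small $c$, comparison with (11) proves the theorem with $c_1=c^2/8$. $\square$
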